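# Spectrum Access under Power Perturbation with Memory: Learning Correlated Equilibria on Many Timescales

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devices that randomize their transmit power to resist localization have to learn their channels from noisy utilities. Zhang *et al.* gave a rule whose empirical play converges almost surely to the correlated equilibria of the mean game. For independent noise and $M$ channels, bandit algorithms attain the rate $\tilde O(M/\sqrt t)$. We remove the independence assumption. Utilities are bounded, and the perturbation may be any sequence that does not react to the devices. For devices that share a clock and a random schedule, we give a payoff-based rule with equilibrium gap $\tilde O(\sqrt{M(M+\tau_t)/t})$. Here $\tau_t$ measures the memory of the perturbation and is unknown to the devices. The rule converges almost surely whenever the time averages of the utility tables converge. Without shared randomness, it still converges for every stationary ergodic perturbation. Two lower bounds show that the dependence on $\tau_t/t$ is optimal in the worst case, up to logarithms.**

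***Index Terms*—Spectrum access, correlated equilibrium, bandit feedback, long-range dependence.**

## I. Introduction

Industrial wireless devices often share vacant licensed channels listed by a database. Their transmissions expose them, since received signal strength reveals distance. Zhang *et al.* [1] let each device perturb its power at random and model channel selection as a game. Their Theorem 2 states that a two-timescale regret rule drives the empirical play almost surely to the set of correlated equilibria (CE), while the utility estimates converge. It gives no rate.

The perturbations in [1] come from a fixed distribution, and we read them as independent across slots. An eavesdropper quickly averages such noise away, so a device has reason to prefer a perturbation with long memory. Fading and shadowing have memory as well. But memory creates a difficulty for learning. Current strategies depend on past noise, which is correlated with present noise, so observations become biased estimates of the mean game. The best known rates [5]–[8] apply to the mean game only when this bias is absent.

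We address the bias by replaying past strategies on all dyadic timescales. Recent strategies are measured quickly and roughly, and older ones are measured again over longer windows. A suitable weighting of these measurements makes the bias cancel to first order. For bounded utilities and perturbations that do not react to the devices, we prove the following.

- **A rate under arbitrary memory.** With a shared random schedule, the gap is $\tilde O(\sqrt{M(M+\tau_t)/t})$ (Theorem 1). We assume neither stationarity nor mixing, and the rule is not told $\tau_t$.
- **Convergence under weaker hypotheses.** With that schedule, convergence of the time-averaged game suffices for almost-sure convergence. With no shared randomness, stationarity and ergodicity suffice (Theorem 2).
- **Lower bounds.** No rule beats $\sqrt{\tau_t/t}$ in the worst case. In general games with many users, this holds even for periodic perturbations of known period (Theorem 3).

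Section II reviews earlier work. Sections III and IV set up the model and the game. Section V presents and analyzes the algorithm, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Hart and Mas-Colell introduced regret matching [2] and its payoff-based version [3], on which [1] builds. Blum and Mansour [4] reduced swap regret to external regret. Ito [5], Jin *et al.* [6], Song *et al.* [7], and Huang and Pan [8] obtained the bandit rate $\tilde O(M/\sqrt t)$, the last three with high probability. Dagan *et al.* [9] and Peng and Rubinstein [10] run learners on many timescales to improve the dependence on $M$ at low accuracy. These results control regret against the utilities that actually occur. Section IV-B explains why that is insufficient here.

For convex optimization with dependent data, Duchi *et al.* [11] proved rates under mixing conditions, and Dorfman and Levy [12] adapted to an unknown mixing time. Anantharam and Borkar [13] studied stochastic approximation with long-range dependent noise. Fiez *et al.* [14] showed that time averages of standard dynamics can miss the equilibrium in periodic zero-sum games. Bar-On and Mansour [15] considered bandit feedback that is revised over time. We know of no earlier rate for reaching the CE of a general mean game without an unbiasedness or mixing condition.

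Several of our tools are borrowed. Polynomial regret potentials come from [16], and the variance bonus comes from Exp3.P [17]. Assembling a running sum from noisy dyadic blocks is familiar from differential privacy [18]. Our second lower bound adapts Nemirovski's hidden-vector argument [19]. What we add is the replay schedule and the depth weighting that cancels the bias.

## III. System Model

### A. Basic Setting

There are $N$ users and $M\ge2$ channels, and time is divided into commonly numbered slots. User $n$ picks a channel $a_n$ from a set $\mathcal M_n$. We write $\mathcal M=\prod_n\mathcal M_n$. As in [1], its throughput and group utility are

$$U_n=W\log\Big(1+\frac{P_ng_{nn}^{a_n}}{\sum_{m\ne n:\,a_m=a_n}P_mg_{mn}^{a_n}+N_{a_n}}\Big),\qquad S_n=U_n+e_n\sum_{m\in\mathcal N_n}U_m .$$

Here $W$ is the bandwidth, $P_m$ the perturbed power, $g$ the gain, $N_{a_n}$ the noise level, and $e_n$ the weight of the group neighbors $\mathcal N_n$. Like [1], we assume a known bound on $S_n$, which we scale to 1. Our upper bounds use no other property of these formulas. A user observes only its own channel and its own group utility.

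### B. Power Perturbation with Memory

**Assumption 1.** *There is a sequence of tables $S_n^t:\mathcal M\to[0,1]$, $t\ge1$, that does not depend on the users' actions or random numbers. Given this whole sequence and the history up to the choice of the profile $a^t$, the observation $y_n^t\in[0,1]$ of user $n$ has mean $S_n^t(a^t)$.*

Let $\bar S_n:\mathcal M\to[0,1]$ be the tables of the *mean game*. For independent, identically distributed perturbations, take $S^t=\bar S$. For a general process, take $S^t$ to be the utility table under the powers and gains of slot $t$. If the tables are random, we condition on them.

We measure memory by

$$\tau_t=\max_{n,\,a}\ \max_{1\le t_1\le t_2\le t}\ \frac{\big(\sum_{s=t_1}^{t_2}[S_n^s(a)-\bar S_n(a)]\big)^2}{t_2-t_1+1}\ \in[0,t]. \tag{1}$$

For example, a deviation of amplitude $\varepsilon$ that changes sign every $\ell$ slots has $\tau_t\le\varepsilon^2\ell$.

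**Lemma 1.** *$\tau_t/t\to0$ if and only if $t^{-1}\sum_{s\le t}S^s\to\bar S$.*

*Proof.* Let $D_t=\max_{n,a}|\sum_{s\le t}[S^s_n(a)-\bar S_n(a)]|$. A window sum in (1) is at most the window length in absolute value, and also at most $2\max_{s\le t}D_s$. Hence $D_t^2/t\le\tau_t\le2\max_{s\le t}D_s$. ∎

## IV. Spectrum Sharing in the Mean Game

### A. The Channel Selection Game

**Definition 1.** *The gap of a distribution $f$ on $\mathcal M$ is*

$$\operatorname{Gap}(f)=\max_n\ \max_{\phi:\mathcal M_n\to\mathcal M_n}\ \sum_af(a)\big[\bar S_n(\phi(a_n),a_{-n})-\bar S_n(a)\big].$$

*A CE is a distribution with gap zero.*

We call the bracket the *gain* of $\phi$ at $a$. Let $f^t$ be the empirical distribution of $a^1,\dots,a^t$. The gap is continuous and nonnegative on a compact set. So $\operatorname{Gap}(f^t)\to0$ implies that the distance from $f^t$ to the set of CE tends to zero.

### B. Limits of No-Regret Rules

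Consider one user with two channels. The first pays $1,1,0$ periodically, and the second always pays $1/2$. Choosing the better channel in every slot incurs no regret. Yet it puts mass $1/3$ on the channel with the lower mean, so the gap tends to $1/18$. A regret guarantee alone therefore does not give convergence in the mean game.

The usual remedy is to freeze all strategies for $\ell$ slots at a time. Ignoring $M$, the standard estimates then give regret $\sqrt{\ell/t}$ and bias $\sqrt{\tau_t/\ell}$. Even with $\ell$ tuned to $\tau_t$, their sum has order at least $(\tau_t/t)^{1/4}$. We obtain the exponent $1/2$ without tuning.

## V. Distributed Learning on Many Timescales

### A. The Algorithm

*1) Schedule:* Play proceeds in stages $H=1,2,\dots$. Stage $H$ uses a complete binary tree with leaves $1,\dots,2^H$. We identify a node with its set of leaves. Each user attaches a mixed strategy to each leaf.

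A node $I$ of depth $d\ge1$ owns a *window* of $\ell_d=q_d|I|$ consecutive slots, where $q_d=\lceil H^2/d^2\rceil$. Windows are played in post-order: left subtree, right subtree, then the node. In slot $t$ of the window of $I$, all users play their strategies for the same leaf $r_t\in I$. We consider two schedules.

- *Shuffled:* the $r_t$ are independent and uniform on $I$. They form a shared random sequence, which the database may distribute in advance.
- *Ordered:* the leaves of $I$ are taken from left to right, each for $q_d$ consecutive slots. This needs no shared randomness.

Under either schedule, $\sum_t\Pr(r_t=r)=q_d$ over the window for each $r\in I$.

Put $L=H^22^H$. The stage has $2^H\sum_dq_d\in[L,3L]$ slots, and $L$ at least doubles from one stage to the next. Consequently

$$\ell_d\ge L2^{-d}d^{-2},\qquad L/8\le t\le6L\ \text{ for every slot } t \text{ of stage }H. \tag{2}$$

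*2) Utility learning:* Fix a user, drop its index, and let $K=|\mathcal M_n|$. Set

$$\beta=H2^{-H/2}=H^2/\sqrt L,\qquad \gamma=\min\{\tfrac12,K\beta\},\qquad p=2+\ln M,\qquad c=2p\beta .$$

The strategy at leaf $r$ is $\pi_r=(1-\gamma)x_r+\gamma/K$, with $x_r$ defined below. In slot $t$, let $\hat u^t(j)=y^t\,\mathbb 1\{a_n^t=j\}/\pi_{r_t}(j)$. After the window of a node $I$ of depth $d$, the user forms the $K\times K$ matrices

$$\hat R_I(i,j)=\frac{2^{-H}}{q_d}\sum_{t\in\text{window}}x_{r_t}(i)\big[\hat u^t(j)-\hat u^t(i)\big],$$

$$V_I(i,j)=2^{-H}\sum_{r\in I}x_r(i)\Big[\frac1{\pi_r(j)}+\frac1{\pi_r(i)}\Big],$$

$$\hat G_I=\hat R_I+(2d-1)\beta V_I-8H\beta2^{-H}|I|\,\mathbf 1. \tag{3}$$

Here $\mathbf 1$ is the all-ones matrix. The user's utility estimate $\hat S_n^H(j)$ is the average of $\hat u^t(j)$ over the window of the root's left child.

*3) Strategy adaptation:* Every node has a matrix called its *state*. The root has state $0$. If a node has state $Y$ and its children have depth $d$, then

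$$\text{its left child } I\text{ has state }Y,\qquad\text{its right child has state }Y+d\,\hat G_I. \tag{4}$$

Thus short, recent blocks are weighted more heavily than long, old ones.

Let $\sigma(y)=c\ln(1+e^{y/c})$. For a matrix $Y$, write $\sigma_{ij}=\sigma(Y_{ij})$, $\sigma'_{ij}=\sigma'(Y_{ij})$, and

$$\rho_i=\Big(\sum_j\sigma_{ij}^p\Big)^{1/p},\qquad w_{ij}=\rho_i^{2-p}\sigma_{ij}^{p-1}\sigma'_{ij}>0 .$$

With $w$ evaluated at the state of leaf $r$, let $x_r$ be the stationary distribution for these transition rates:

$$\sum_ix_r(i)w_{ij}=x_r(j)\sum_kw_{jk}\qquad\text{for all }j. \tag{5}$$

**Algorithm 1** (run by every user). For each stage, and each non-root node $I$ in post-order:

1. If $I$ is a leaf $r$, compute its state by (4), then $x_r$ by (5), and store $\pi_r$.
2. In each slot $t$ of the window of $I$, privately draw a channel from $\pi_{r_t}$ and observe $y^t$.
3. Compute $\hat G_I$ by (3).

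### B. Convergence Analysis

**Theorem 1 (Rate).** *Let Assumption 1 hold, and let all users run Algorithm 1 with the shuffled schedule. There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ and for all $t\ge1$,*

$$\operatorname{Gap}(f^t)\le C\sqrt{\frac{\tau_tM\ln M}{t}}\,\ln^{5/2}\frac{et}{\tau_t}+C\,\frac{M\ln^2(2t)\ln(NMt/\delta)}{\sqrt t}. \tag{6}$$

*The first term is zero when $\tau_t=0$. If $S^t=\bar S$ for all $t$, then (6) also holds with the ordered schedule.*

**Theorem 2 (Almost-sure convergence).** *Let Assumption 1 hold, and let all users run Algorithm 1. Suppose that either*

*(a) the schedule is shuffled and $t^{-1}\sum_{s\le t}S^s\to\bar S$, or*

*(b) the schedule is ordered and $(S^t)$ is stationary and ergodic with mean $\bar S$.*

*Then, almost surely, $f^t$ converges to the set of CE, and there are CE $\pi^{*H}$ such that $\hat S_n^H(j)-\bar S_n(j,\pi^{*H}_{-n})\to0$ for all $n$ and $j$.*

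These conclusions correspond to (17) and (16) of [1]. We let the equilibrium depend on the stage, because convergence to a set does not single out a limit.

**Corollary 1 (Long memory).** *Under Assumption 1, let $h\in[1/2,1)$ and $v>0$. Suppose that every window sum $X$ of length $\ell$ in (1) satisfies $\Pr(|X|>x)\le2\exp(-x^2/(v\ell^{2h}))$ for all $x>0$. With the shuffled schedule, $\operatorname{Gap}(f^t)=O(t^{h-1}\ln^3t)$ almost surely.*

In Lemmas 2–4, fix a user and a stage with $K\beta\le1/2$. Then $\pi_r(j)\ge\max\{\beta,x_r(j)/2\}$. For matrices, write $\|z\|=\sum_i\max_j|z_{ij}|$.

Let $u_r(j)=\bar S_n(j,\pi_{r,-n})$ be the mean utility of channel $j$ against the other users' strategies at leaf $r$. For a set $J$ of leaves, define $V_J$ as above and

$$R_J(i,j)=2^{-H}\sum_{r\in J}x_r(i)\,[u_r(j)-u_r(i)].$$

For a node $I$ of depth $d$, define the number

$$\varepsilon_I=\frac1{|I|}\sum_{r\in I}\max_a\Big|\frac1{q_d}\sum_{t\in\text{window}}\Pr(r_t=r)\,S_n^t(a)-\bar S_n(a)\Big|\le1 .$$

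It is determined by the tables alone.

**Lemma 2 (Estimation error).** *For a node $I$ of depth $d$, we have $\hat R_I=R_I+b_I+\xi_I$, where $b_I$ is determined before the window of $I$ and $\|b_I\|\le2^{1-d}\varepsilon_I$. Conditionally on the history before that window, for every entry, either sign, and $0<k\le d^2$,*

$$\mathbb E\exp\big(k[\pm\xi_I(i,j)-\beta V_I(i,j)]/\beta\big)\le1. \tag{7}$$

*Proof.* Put $\nu=2^{-H}/q_d\le d^2/L$ and $X_t=x_{r_t}(i)[\hat u^t(j)-\hat u^t(i)]$. All strategies at leaves of $I$ are fixed before the window. Given the history before slot $t$, the mean of $X_t$ is

$$m_t=\sum_r\Pr(r_t=r)\,x_r(i)\,[S_n^t(j,\pi_{r,-n})-S_n^t(i,\pi_{r,-n})],$$

which is also fixed before the window. Set $b_I(i,j)=\nu\sum_tm_t-R_I(i,j)$. Since $\sum_ix_r(i)=1$, we get $\|b_I\|\le2\cdot2^{-H}|I|\varepsilon_I=2^{1-d}\varepsilon_I$.

Let $s=\pm k/\beta$. Then $|s|\nu\le H^4/(L\beta)=\beta$ and $|X_t|\le1/\beta$. The conditional second moment of $X_t$ is at most $\sum_r\Pr(r_t=r)x_r(i)[1/\pi_r(j)+1/\pi_r(i)]$. Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, slot by slot. This gives

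$$\mathbb E\,e^{s\xi_I(i,j)}\le e^{s^2\nu V_I(i,j)}\le e^{|s|\beta V_I(i,j)}. \qquad∎$$

For $A>0$, define the potential $\Psi(Y)=(A^2+\sum_i\rho_i^2)^{1/2}$. Its gradient is $w/\Psi$, whose direction does not depend on $A$. We may therefore tune $A$ to the perturbation without changing the algorithm.

**Lemma 3 (Potential).** *$\Psi$ is convex and increasing in every entry. Put $\lambda=e^2p/A$ and $\theta=1/(2e\beta\sqrt K)$.*

*(i) $\Psi(Y+z)\le\Psi(Y)+\langle\nabla\Psi(Y),z\rangle+\lambda\|z\|^2/2$.*

*(ii) If a random matrix $\zeta$ satisfies $\mathbb Ee^{\zeta_{ij}/\beta}\le1$ for all $i,j$, then $\mathbb E\,e^{\theta[\Psi(Y+\zeta)-\Psi(Y)]}\le1$.*

*Proof.* $\Psi$ is a monotone norm of a constant and of positive, increasing, convex functions. This proves the first claim.

The inequalities $v/(1+v)\le\ln(1+v)\le v$ give $c\sigma'\le\sigma$ and $\sigma\sigma''\le(\sigma')^2$. Also $0<\sigma'<1$. Differentiate twice and drop the nonpositive terms coming from $\Psi^{-1}$ and $\rho_i^{2-p}$:

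$$\nabla^2\Psi[z,z]\le\frac p\Psi\sum_{i,j}\Big(\frac{\sigma_{ij}}{\rho_i}\Big)^{p-2}(\sigma'_{ij})^2z_{ij}^2. \tag{8}$$

By Hölder's inequality, $\sum_j(\sigma_{ij}/\rho_i)^{p-2}\le K^{2/p}\le e^2$. Since $\Psi\ge A$, (i) follows.

Using $c\sigma'\le\sigma$, the right side of (8) is also at most $(2\beta)^{-1}\sum\partial_{ij}\Psi\,z_{ij}^2$. Hölder's inequality gives $\sum\partial_{ij}\Psi\le K^{1/p}\sum_i\rho_i/\Psi\le e\sqrt K$. By Cauchy–Schwarz,

$$\theta\langle\nabla\Psi,z\rangle^2\le(2\beta)^{-1}\sum\partial_{ij}\Psi\,z_{ij}^2 .$$

Hence $F=e^{\theta\Psi}$ satisfies $\nabla^2F[z,z]\le\beta^{-1}\sum\partial_{ij}F\,z_{ij}^2$. This says that $v\mapsto F(Y+\beta\ln v)$, with the logarithm taken entrywise, is concave on positive matrices. It is also increasing. Jensen's inequality with $v_{ij}=e^{\zeta_{ij}/\beta}$ proves (ii). ∎

The next lemma is the central step, because the biases enter only through their squares. Fix a slot $t$ and put

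$$\mathcal B=\sum_I d(I)^2\,4^{-d(I)}\,\varepsilon_I^2,$$

where $d(I)$ is the depth of $I$ and the sum runs over nodes of the stage whose windows end by slot $t$.

**Lemma 4 (Regret of prefixes).** *Let $\mathcal E=4\mathcal B+162H\beta^2$. With probability at least $1-\delta$, for every leaf $r$ whose window starts by slot $t$, the set $J=\{1,\dots,r\}$ satisfies*

$$\sum_i\max_jR_J(i,j)\le\epsilon^*:=4\sqrt{Kp\,\mathcal E}+K\beta\big(8H+4p+6\ln(1/\delta)\big).$$

*Proof.* Define $G_J^d=R_J+2d\beta V_J-8H\beta2^{-H}|J|\mathbf 1$, which increases with $d$. For a left child $I$ of depth $d$ and state $Y$, put

$$Z=Y+dG_I^d,\qquad \eta=b_I+\xi_I,$$

$$E_I=\frac{\Psi\big(Z+d(\eta-\beta V_I)\big)}{d+1}+\frac{\Psi\big(Z-d^2(\eta+\beta V_I)\big)}{d(d+1)}-\frac{\Psi(Z)}d. \tag{9}$$

Let $E_0=81\lambda H^34^{-H}$. We claim that for every node of depth $d\ge0$ and state $Y$, and every nonempty initial segment $J$ of its leaves,

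$$\frac{\Psi(Y+(d+1)G_J^d)-\Psi(Y)}{d+1}\le|J|E_0+\sum_IE_I. \tag{10}$$

The sum runs over left children strictly below the node that lie in $J$ and omit the last leaf of $J$. We prove (10) from the leaves upward.

*Step 1: leaves.* By (5), $\sum_{i,j}w_{ij}x_r(i)g(j)=\sum_{i,j}w_{ij}x_r(i)g(i)$ for every vector $g$. Taking $g=u_r$ gives $\langle w,R_{\{r\}}\rangle=0$. Taking $g=1/\pi_r$ and using $x_r\le2\pi_r$ gives $\langle w,V_{\{r\}}\rangle\le4\cdot2^{-H}\langle w,\mathbf 1\rangle$. Hence $\langle w,G^H_{\{r\}}\rangle\le0$. Moreover,

$$\|G^H_{\{r\}}\|\le2^{-H}(1+4H+8HK\beta)\le9H2^{-H}.$$

Lemma 3(i) and $H+1\le 2H$ now give (10).

*Step 2: internal nodes.* Take a node of depth $d-1$ with state $Y$ and left child $I$. By convexity, $[\Psi(Y+sG)-\Psi(Y)]/s$ is nondecreasing in $s>0$. Together with $G^{d-1}_J\le G^d_J$, this reduces the case $J\subseteq I$ to (10) for $I$.

Otherwise $J=I\cup J'$, where $J'$ is a nonempty initial segment of the right child. By (3) and (4), that child has state $Y'=Z+d(\eta-\beta V_I)$. Entrywise,

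$$Y+dG_J^{d-1}\le Z-2d\beta V_I+dG_{J'}^d\le\frac d{d+1}\big[Y'+(d+1)G^d_{J'}\big]+\frac1{d+1}\big[Z-d^2(\eta+\beta V_I)\big].$$

Indeed, $\eta$ cancels on the right, and the coefficient of $\beta V_I$ there is $-2d^2/(d+1)\ge-2d$. Monotonicity and convexity of $\Psi$ yield

$$\frac{\Psi(Y+dG_J^{d-1})-\Psi(Y)}d\le\frac{\Psi(Z)-\Psi(Y)}d+\frac{\Psi(Y'+(d+1)G^d_{J'})-\Psi(Y')}{d+1}+E_I .$$

Bound the first term by the monotonicity of difference quotients and (10) for $I$. Bound the second by (10) for the right child. This proves (10).

*Step 3: bias and noise.* Write $E_I=E_I'+Q_I$, where

$$E_I'=\frac{\Psi(Z+db_I)}{d+1}+\frac{\Psi(Z-d^2b_I)}{d(d+1)}-\frac{\Psi(Z)}d .$$

Expand around $Z$ by Lemma 3(i). Both the constant and the linear terms cancel, leaving

$$E_I'\le\tfrac\lambda2d^2\|b_I\|^2\le2\lambda d^24^{-d}\varepsilon_I^2 .$$

The remainder $Q_I$ is a combination of two increments of $\Psi$, with positive weights summing to $1/d\le1$. Their base points $Z+db_I$ and $Z-d^2b_I$ are determined before the window of $I$. Their steps are $d(\xi_I-\beta V_I)$ and $d^2(-\xi_I-\beta V_I)$. By (7), Lemma 3(ii) and convexity of the exponential, $e^{\theta Q_I}$ has conditional mean at most 1.

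By Ville's inequality, with probability at least $1-\delta$ all partial sums of the $Q_I$ in time order are at most $\theta^{-1}\ln(1/\delta)$.

*Step 4: the root.* For $J=\{1,\dots,r\}$, the sum in (10) runs over exactly those left children whose windows precede that of $r$. Since $\Psi(0)\le A+4p\beta\sqrt K$,

$$\Psi(G_J^0)\le A+\frac{e^2p\,\mathcal E}{2A}+\beta\sqrt K\big(4p+2e\ln(1/\delta)\big).$$

Choose $A=2\sqrt{p\mathcal E}$, which is determined by the tables. The first two terms then sum to at most $4\sqrt{p\mathcal E}$. Finally, $\sigma(y)\ge y$ and Cauchy–Schwarz give $\sum_i\max_jR_J(i,j)\le8KH\beta+\sqrt K\,\Psi(G_J^0)$. ∎

**Lemma 5 (Actual play).** *Fix any user, stage and slot $t$. With probability at least $1-2\delta$, for all $t'\le t$ and all $\phi$, the total gain of $\phi$ over the slots of the stage up to $t'$ is at most*

$$C_1L\Big[\sqrt{Mp\,\mathcal B}+M\beta\big(H+p+\ln(1/\delta)\big)\Big],$$

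*where $C_1$ is an absolute constant.*

*Proof.* If $K\beta>1/2$, the bound is trivial because the stage has at most $3L$ slots. Otherwise let $g_r=\sum_ix_r(i)[u_r(\phi(i))-u_r(i)]$. The conditional mean of the gain in slot $s$ is at most $\gamma+(1-\gamma)\sum_r\Pr(r_s=r)g_r$.

Fix a depth $d$, and sum $\Pr(r_s=r)$ over the slots $s\le t'$ in windows of that depth. Under either schedule, the result is nonincreasing in $r$, is at most $q_d$, and vanishes for leaves not yet reached. By summation by parts and Lemma 4, the $g_r$ terms of depth $d$ total at most $q_d2^H\epsilon^*$. So the conditional means total at most $3L(\gamma+\epsilon^*)$.

Apply the maximal Azuma–Hoeffding inequality and a union bound over the $K^K$ maps. With probability at least $1-\delta$, the fluctuation is at most $\sqrt{6L(K\ln K+\ln(1/\delta))}$. The claim follows from $\sqrt L\le L\beta$ and $\sqrt{KpH}\le K(H+p)$. ∎

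*Proof of Theorem 1.* Let slot $t$ lie in stage $H_t$. Apply Lemma 5 to every user and every stage $H\le H_t$, with $\delta/(4NH_tt^2)$ in place of $\delta$. The failure probabilities, summed over all $t$, total less than $\delta$.

With the shuffled schedule, $\varepsilon_I$ is the largest deviation of a window average from $\bar S_n$. So $\varepsilon_I^2\le\min\{1,\tau_t/\ell_d\}$. There are $2^d$ nodes of depth $d$, and $L\le8t$ in every stage considered. By (2),

$$L\mathcal B\le\sum_{d\ge1}\min\{8t\,d^22^{-d},\ d^4\tau_t\}=O\big(\tau_t\ln^5(et/\tau_t)\big). \tag{11}$$

For the last step, split the sum at $d=\lceil\log_2(2t/\tau_t)\rceil$.

Now add the bounds of Lemma 5 over the stages. We have $L\beta=H^2\sqrt L$, $\sum_{H\le H_t}\sqrt L=O(\sqrt t)$, $H_t=O(\ln2t)$ and $p=O(\ln M)$. Dividing by $t$ gives (6). If $S^t=\bar S$ for all $t$, then $\mathcal B=0$ under either schedule. ∎

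*Proof of Theorem 2.* Let $\mathcal B_H$ be the value of $\mathcal B$ at the last slot of stage $H$. We first show that $\mathcal B_H\to0$. In case (a), this follows from (2), (11) and Lemma 1.

In case (b), depth $d$ contributes at most $d^22^{-d}\max_I\varepsilon_I^2$. By dominated convergence, it suffices to show that this maximum tends to zero for each fixed $d$. Put

$$\chi_m(t)=\max_a\Big|\frac1m\sum_{s=t}^{t+m-1}S_n^s(a)-\bar S_n(a)\Big|.$$

Shifting a run of $q_d$ slots by fewer than $m$ slots changes its average by at most $m/q_d$. With (2), this gives

$$\varepsilon_I\le\frac m{q_d}+\frac1{\ell_d}\sum_{t\in\text{window}}\chi_m(t)\le\frac m{q_d}+\frac{d^22^d}L\sum_{t\le6L}\chi_m(t).$$

As $H\to\infty$, we have $q_d\to\infty$. By the ergodic theorem, the right side tends almost surely to $6d^22^d\,\mathbb E\chi_m(1)$. The same theorem shows that this limit tends to zero as $m\to\infty$.

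In both cases, apply Lemmas 4 and 5 to stage $H$ with $\delta=2^{-H}$. By Borel–Cantelli, almost surely their conclusions hold in all but finitely many stages. The gain over any initial part of stage $H$ is then at most $o(L)$, so $\operatorname{Gap}(f^t)\to0$ by (2).

For the utility estimates, let $I$ be the root's left child. Let $\mu^H$ be the average over $r\in I$ of the product of the users' strategies at $r$. By Lemma 4, a user's expected gain under $\mu^H$ is at most $\gamma+2\epsilon^*\to0$. So the distance from $\mu^H$ to a nearest CE $\pi^{*H}$ tends to zero.

The conditional means of $\hat u^t(j)$ over the window of $I$ average to within $\varepsilon_I\le2\sqrt{\mathcal B_H}$ of $\bar S_n(j,\mu^H_{-n})$. For large $H$, the remaining martingale average has variance at most $1/(\beta\ell_1)=2/(\beta L)$, which is summable in $H$. Chebyshev's inequality and Borel–Cantelli complete the proof. ∎

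*Proof of Corollary 1.* Take $x^2=4v\ell^{2h}\ln t$ and a union bound over the at most $N|\mathcal M|t^2$ window sums. Borel–Cantelli gives $\tau_t=O(t^{2h-1}\ln t)$ almost surely. The algorithm does not depend on $\delta$, so almost surely (6) holds for some $\delta>0$. ∎

## VI. Performance Limits

The following bounds hold for every learning rule, including a centralized one that sees all users' observations.

**Theorem 3.** *Fix a learning rule.*

*(a) For even $T$ and $0<\tau\le T$, there is an instance with one user and two channels in which $\tau_t\le\tau$ for all $t$ and*

$$\mathbb E\operatorname{Gap}(f^T)\ge\tfrac1{16}\sqrt{\tau/T}.$$

*(b) There is an absolute constant $C_2$ with the following property. Let $1\le\ell\le T$ be integers, let $0<\varepsilon\le1/4$, and let $N\ge C_2(T/\ell)^2\ln(2T)$. There is a game with $N$ users and two actions each, with tables $S^t=\bar S+(-1)^{\lceil t/\ell\rceil}\Delta$ and $\max|\Delta|\le\varepsilon$, in which*

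$$\mathbb E\operatorname{Gap}(f^T)\ge\tfrac1{40}\sqrt{\varepsilon^2\ell/T}.$$

The instance in (a) can be produced by varying one channel gain in Section III-A. With $\tau=T^{2h-1}$, its window sums of length $\ell$ are at most $\ell^h$. So the exponent in Corollary 1 cannot be improved uniformly over that class.

Part (b) concerns general finite games. There $\tau_t\le\varepsilon^2\ell$, while the running average of the tables has error at most $\varepsilon\ell/T$. The short windows in (1) therefore matter: the error of the running average alone would predict too fast a rate.

*Proof of (a).* Let $\varepsilon=\frac14\sqrt{\tau/T}$. Channel 2 always pays $1/2$. Channel 1 pays $1/2$ for $T/2$ slots, then $1/2\pm2\varepsilon$ for $T/2$ slots, and repeats with the same sign. Its mean is $1/2\pm\varepsilon$, and $\tau_t\le\varepsilon^2T/2\le\tau$.

The two instances agree on the first $T/2$ slots. In one of them, the inferior channel is therefore played at least $T/4$ times in expectation. The gap is $\varepsilon$ times the frequency of that channel. ∎

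*Proof of (b).* Let $k$ be the least odd integer exceeding $\lceil T/\ell\rceil$, so that $k\le4T/\ell$. Put $\mu=1/(10\sqrt k)$. Label the actions $\pm1$. Draw $z_1,\dots,z_k$ independently and uniformly from $\{\pm1\}^N$, and let $z^*$ be their coordinatewise majority.

A sum $X$ of $k$ random signs has $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{k/3}$. By symmetry, $\mathbb E[z^*(n)z_j(n)]\ge1/\sqrt{3k}>5.7\mu$. For large $C_2$, Hoeffding's inequality shows that, with probability at least $3/4$,

$$\langle z^*,z_j\rangle\ge5\mu N\qquad\text{for all }j. \tag{12}$$

Let $\vartheta$ be uniform on $[2\mu N,3\mu N]$. Let $j(v)$ be the least $j$ with $\langle v,z_j\rangle\le\vartheta$, or $k$ if there is none. For a profile $a$, let $j_n$ be the value of $j(\cdot)$ at $a$ with coordinate $n$ set to zero. In block $m=\lceil t/\ell\rceil$, define

$$S_n^t(a)=\tfrac12+\varepsilon a_n\,\mathbb E_\vartheta\big[(1+(-1)^{m+j_n})\,z_{j_n}(n)\big],\qquad\bar S_n(a)=\tfrac12+\varepsilon a_n\,\mathbb E_\vartheta[z_{j_n}(n)].$$

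These tables have the required form. Observations are noiseless.

Call a profile played in block $m$ *typical* if $\langle a,z_{m+1}\rangle\le\mu N$. Since $\mu N\ge1$, a typical profile has $j_n\le m+1$ for all $n$. The value $j_n=m+1$ contributes nothing to $S^t_n$. So at a typical profile, the utilities are unchanged if we keep only the terms with $j_n\le m$. These truncated utilities depend only on $a$ and $z_1,\dots,z_m$.

Run the rule on the truncated utilities. Its profiles in block $m$ are then independent of $z_{m+1}$. All $T$ profiles are therefore typical, except with probability at most $Te^{-\mu^2N/2}\le1/4$. When they are all typical, this run coincides with the true one.

Suppose that (12) holds and $a$ is typical. Then $\langle a,z_{j(a)}\rangle\le3\mu N$, so $\langle z^*-a,z_{j(a)}\rangle\ge2\mu N$. Moreover, $j_n=j(a)$ for all $n$ unless $\vartheta$ lies within 1 of some $\langle a,z_j\rangle$. That event has probability at most $2k/(\mu N)$. Averaged over users, the gain from switching to $z^*(n)$ is thus

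$$\frac\varepsilon N\,\mathbb E_\vartheta\sum_n(z^*(n)-a_n)\,z_{j_n}(n)\ge\varepsilon\Big(2\mu-\frac{6k}{\mu N}\Big)\ge\varepsilon\mu,$$

provided $N\ge600k^2$, which holds for large $C_2$. Hence $\operatorname{Gap}(f^T)\ge\varepsilon\mu\ge\frac{\varepsilon}{20}\sqrt{\ell/T}$ with probability at least $1/2$. Some fixed choice of $z_1,\dots,z_k$ attains the stated expectation. ∎

## VII. Conclusion

Payoff-based convergence to the correlated equilibria of the mean game does not need independent perturbations. For bounded utilities and perturbations that do not react to the users, replay on a shared random schedule converges whenever the time-averaged game does. Its worst-case dependence on memory is optimal up to logarithms. A deterministic schedule suffices for convergence under stationary ergodic perturbations.

This generality has costs. Under independent noise, (6) exceeds the bounds of [5]–[8] by logarithmic factors. Each device also stores the strategies of the current stage and solves (5) at each leaf, so the rule is heavier than that of [1]. We leave open the optimal dependence on $M$, and whether (6) can be attained for every sequence without shared randomness.
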